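\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\BI}{\mathcal{B}^{I}}
\newcommand{\BII}{\mathcal{B}^{II}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\textbf{On the Exact Equivalence of Zero-Sum Games\\ and Conic Programs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimou proved that the minimax theorem for games on bases of convex cones implies conic strong duality outside one exceptional case. We resolve that case. After a linear two-parameter perturbation of the payoff, the primal and dual optimal values are, up to sign, the two mixed second derivatives of the game value. The duality gap therefore vanishes exactly when these derivatives agree, and the same function characterizes attainment. For semialgebraic cones we construct a single game of polynomial size whose value is zero if and only if both programs are feasible with no duality gap. For semidefinite programs we give a polynomial-time reduction, with no constraint qualification, to a single semidefinite game in which every optimal strategy of the first player solves both programs completely. Finally, we show that such single-game criteria are impossible for general closed convex cones, already in dimension five.
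\end{abstract}

\section{Introduction}

A matrix game is solved by a primal-dual pair of linear programs (LPs). In the other direction, Dantzig \cite{Dantzig} attached to each pair of LPs a game that solves it, apart from one degenerate case. Adler \cite{Adler} settled that case, and further complete reductions appear in \cite{AvS,BR,vS}.

The picture is incomplete for the conic pair
\[
(P)\quad \inf\{\ip{c}{x}: Ax-b\in K^*,\ x\in C\},\qquad
(D)\quad \sup\{\ip{y}{b}: c-A^*y\in C^*,\ y\in K\}.
\]
Dimou \cite{Dimou} considers the game with payoff $\ip{y}{Ax}$ on bases $S$ of $C$ and $T$ of $K$. Let $v$ be its value and $\BI,\BII$ its sets of optimal strategies. His \textit{almost equivalence} \cite[Theorem 4.1]{Dimou} says that a feasible pair in reflexive Banach spaces has no duality gap unless
\begin{equation}\label{eq:exc}
v=0,\qquad \BI\cap c^\perp\neq\emptyset,\qquad \BII\cap b^\perp\neq\emptyset .
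\end{equation}
Under \eqref{eq:exc} the gap may be zero or positive. The theorem determines it only when both intersections contain feasible solutions. For semidefinite programs (SDPs), Elliott, Ickstadt, Theobald and Tsigaridas \cite{EITT} have since given a reduction to one game under a constraint qualification. Both results leave the following question open: \textit{Do zero-sum games determine the duality gap, the optimal values and their attainment when no constraint qualification holds?}

\subsection{Contributions}

We keep the strategy sets $S,T$ and let $v(\eps,\delta)$ be the value for the payoff $\ip{y}{Ax}-\eps\ip{y}{b}-\delta\ip{c}{x}$. For a feasible pair, \eqref{eq:exc} says precisely that this function and its first partial derivatives vanish at the origin. We prove (Theorem \ref{th:main}) that in this case
\[
\val(P)=-\partial_\eps\partial_\delta v(0,0),\qquad \val(D)=-\partial_\delta\partial_\eps v(0,0).
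\]
The function $v$ also determines which optimal values are attained. The proof uses only the minimax theorem and compactness, and it extends beyond reflexive spaces. Infeasible pairs are treated in Corollary \ref{cor:all}. Strong duality can fail, so ``exact'' here means that the games give necessary and sufficient conditions for it.

Derivatives involve infinitely many games, and we next ask when one game is enough. For semialgebraic cones, the value of one game of polynomial size decides whether the gap is zero (Theorem \ref{th:semialg}). For SDPs, any optimal strategy of player $I$ in one semidefinite game of polynomial size gives the feasibility status and optimal value of each program, and optimal solutions whenever they exist (Theorem \ref{th:sdp}).

For arbitrary cones this is impossible. The right-hand sides with zero gap can form any $F_{\sigma\delta}$ subset of a circle (Theorem \ref{th:borel}), whereas criteria of these kinds define simpler sets (Corollary \ref{cor:no}).

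\subsection{The importance of the exact equivalence}

By Slater's theorem, every feasible pair with a positive gap lies in case \eqref{eq:exc}. Resolving that case turns a game-theoretic test for strict feasibility into a test for strong duality itself. On the computational side, semidefinite games are solved by SDPs \cite{ITT}. Theorem \ref{th:sdp} thus makes the exact solution of SDPs and of semidefinite games polynomial-time equivalent on all instances. Our reductions concern exact values and exact optimal strategies. They do not give a polynomial-time algorithm for either problem.

\subsection{Related work}

Besides \cite{Dimou}, the closest work is \cite{EITT}. It improves the semidefinite Dantzig game of Ickstadt et al.\ \cite{ITT} by adding a solution bound, as von Stengel \cite{vS} did for LPs. Theorem \ref{th:sdp} goes beyond it in three respects.
\begin{enumerate}
\item The reduction in \cite{EITT} requires an optimal pair with zero gap or a strictly unbounded direction. Ours also covers positive gaps, unattained values and weak infeasibility.
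\item The bound that enters the payoff in \cite{EITT} has bit size exponential in the dimensions. Our game is written down in polynomial time, although its matrices have larger order.
\item The optimal solutions we recover have maximal rank. For LPs, the corresponding property is obtained in \cite[Remark 2]{AvS}.
\end{enumerate}
Louren\c{c}o et al.\ \cite{LMT} solve arbitrary SDPs by an adaptive sequence of calls to an interior-point oracle. Our reduction makes one call to a game.

We use several known ideas. Lemma \ref{lem:trunc} is a form of classical asymptotic duality \cite{Duffin}, and Lemma \ref{lem:first} is a marginal-value formula in the manner of Mills \cite{Mills}. Tsuchiya et al.\ \cite{TLMO} study a different two-parameter regularization of SDPs whose limits range between the two optimal values. The new point in Section \ref{sec:3} is that \eqref{eq:exc} makes the perturbed game on the original bases equivalent to a truncated Lagrangian game.

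Lemma \ref{lem:ramana} is Ramana's exact duality \cite{Ramana}, in the facial reduction form of \cite{BW,Pataki}. Producing doubly exponential constants by repeated squaring, and by its dual, is a known device; see \cite{BLS,TV}. The construction in Section \ref{sec:5} starts from the classical fact that a convex function on a disc can have arbitrary nonnegative boundary values \cite[Section 10]{Rock}.

\subsection{Structure of the paper}

Section \ref{sec:2} fixes the setting. Section \ref{sec:3} resolves the exceptional case, Section \ref{sec:4} gives the single-game reductions, and Section \ref{sec:5} shows that they do not extend to all cones. Section \ref{sec:6} lists open questions.

\section{Preliminaries and notation}\label{sec:2}

Let $X,Y$ be the duals of real Banach spaces $X_*,Y_*$, and give $X,Y$ their weak-$*$ topologies. Let $C\subseteq X$ and $K\subseteq Y$ be nonzero closed convex cones. We assume that their dual cones $C^*\subseteq X_*$ and $K^*\subseteq Y_*$ have nonempty norm interiors, and we fix $\alpha\in\inte C^*$ and $\beta\in\inte K^*$.

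The \textit{data} are $b\in Y_*$, $c\in X_*$ and a linear map $A:X\to Y_*$ that has an adjoint $A^*:Y\to X_*$. This includes the reflexive setting of \cite{Dimou}. It also includes cones of measures on compact Hausdorff spaces, with $A$ given by a continuous kernel.

We write $\Sy^N$ for the symmetric matrices of order $N$, $\Sy^N_+$ for the positive semidefinite cone, and $U\bullet V=\tr(UV)$. The \textit{spectraplex} is the set of matrices in $\Sy^N_+$ of trace one.

\subsection{Conic linear programming}

The feasible sets are $\mathcal F(P),\mathcal F(D)$ and the optimal sets are $\mathcal S(P),\mathcal S(D)$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Weak duality gives $\val(D)\le\val(P)$. The pair is \textit{feasible} if both programs are.

Program $(P)$ is \textit{strictly feasible} if $Ax-b\in\inte K^*$ for some $x\in C$. It is \textit{strongly infeasible} if it has a \textit{Farkas certificate}, that is, some $y\in K$ with $-A^*y\in C^*$ and $\ip{y}{b}>0$. It is \textit{weakly infeasible} if it is infeasible and has no such certificate.

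Exchanging $(C,\alpha)$ with $(K,\beta)$ and replacing $(A,b,c)$ by $(-A^*,-c,-b)$ exchanges the two programs, up to the sign of the objective. Definitions and statements for $(D)$ follow by this \textit{symmetry}.

\subsection{Two-player zero-sum games}

The \textit{bases} of the two cones are
\[
S=\{x\in C:\ip{\alpha}{x}=1\},\qquad T=\{y\in K:\ip{y}{\beta}=1\}.
\]
For $R,M>0$ put $C_R=\{x\in C:\ip{\alpha}{x}\le R\}$ and $K_M=\{y\in K:\ip{y}{\beta}\le M\}$. Since $\alpha$ is an interior point, $\ip{\alpha}{x}$ dominates a positive multiple of $\|x\|$ on $C$, and likewise for $\beta$. All four sets are therefore compact. Adding a slack coordinate identifies $C_R$ and $K_M$ with bases of $C\times\R_+$ and $K\times\R_+$.

The \textit{minimax theorem} says that a separately continuous bi-affine payoff on two such bases has a saddle point, also called a Nash equilibrium \cite{Sion}. In reflexive spaces it is derived from strong duality in \cite{Dimou}, so we only address the opposite direction.

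For $\eps,\delta\ge0$, let $G(\eps,\delta)$ be the game in which player $I$ chooses $x\in S$ to maximize, and player $II$ chooses $y\in T$ to minimize,
\[
u_{\eps,\delta}(x,y)=\ip{y}{Ax}-\eps\ip{y}{b}-\delta\ip{c}{x}.
\]
This is the bilinear game of the operator $x\mapsto Ax-\eps\ip{\alpha}{x}b-\delta\ip{c}{x}\beta$. Its value $v(\eps,\delta)$ is Lipschitz in $(\eps,\delta)$, and the symmetry replaces it by $-v(\delta,\eps)$. The optimal strategies of $G(0,0)$ form the compact sets $\BI$ and $\BII$.

All derivatives are right derivatives. Thus $\partial_\eps\partial_\delta v(0,0)$ is the right derivative at $0$ of $\eps\mapsto\partial_\delta v(\eps,0)$.

\subsection{Bounds from real algebraic geometry}

The following results are used only in Section \ref{sec:4}.

\begin{proposition}\label{prop:bounds}\leavevmode
\begin{enumerate}[(a)]
\item \textup{\cite[Proposition 2.6.1]{BCR}} A semialgebraic function $\rho:(0,1)\to\R$ satisfies $|\rho(\eta)|\le\eta^{-N}$ for some $N$ and all small $\eta>0$.
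\item \textup{\cite[Theorem 14.16]{BPR}, with Cauchy's root bound.} For each $q$ there is a polynomial $\pi_q$ with the following property. Let $E\subseteq\R$ be defined by a prenex formula with at most $q$ quantifier blocks, $s$ variables and $s$ polynomials. Suppose these have degree at most $s$ and integer coefficients of bit size at most $\tau$. Then every nonzero boundary point $e$ of $E$ satisfies $\bigl|\log_2|e|\bigr|\le\tau2^{\pi_q(s)}$.
\item \textup{\cite{PK}} A feasible system of linear inequalities in $Z\in\Sy^N_+$, with $N\ge2$ and integer coefficients of bit size at most $\tau$, has a solution with $\log\|Z\|\le\tau N^{O(N^2)}$.
\end{enumerate}
\end{proposition}

\section{The Minimax Theorem always determines the duality gap}\label{sec:3}

\begin{theorem}[Exact equivalence]\label{th:main}
Suppose that the pair $\{(P),(D)\}$ is feasible. Consider the three cases
\begin{enumerate}[(i)]
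\item $v(0,0)\ne0$;
\item $v(0,0)=0$, and $\partial_\eps v(0,0)\ne0$ or $\partial_\delta v(0,0)\ne0$;
\item $v(0,0)=\partial_\eps v(0,0)=\partial_\delta v(0,0)=0$.
\end{enumerate}
In cases (i) and (ii), $\val(P)=\val(D)$, one program is strictly feasible, and the optimal set of the other is nonempty, convex and compact.

Case (iii) is equivalent to \eqref{eq:exc}. In this case neither program is strictly feasible, both mixed derivatives exist, and
\begin{equation}\label{eq:mixed}
\val(P)=-\partial_\eps\partial_\delta v(0,0),\qquad \val(D)=-\partial_\delta\partial_\eps v(0,0).
\end{equation}
Moreover, the following hold in case (iii).
\begin{enumerate}[(a)]
\item The gap is zero if and only if $v(\eps,\delta)=-\kappa\eps\delta+o(\eps\delta)$ for some $\kappa\in\R$ as $\eps,\delta\downarrow0$. Then $\kappa$ is the common optimal value.
\item $\mathcal S(P)\ne\emptyset$ if and only if $\eps\mapsto\partial_\delta v(\eps,0)$ is linear near $0$. Likewise, $\mathcal S(D)\neq\emptyset$ if and only if $\delta\mapsto\partial_\eps v(0,\delta)$ is linear near $0$.
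\item The gap is zero and both values are attained if and only if $v(\eps,\delta)=-\kappa\eps\delta$ for some $\kappa$ and all small $\eps,\delta\ge0$. Then, for all small $\eps,\delta>0$, every Nash equilibrium $(x,y)$ of $G(\eps,\delta)$ satisfies $x/\eps\in\mathcal S(P)$ and $y/\delta\in\mathcal S(D)$.
\end{enumerate}
\end{theorem}

\begin{remark}
In reflexive spaces, cases (i) and (ii) are parts (i) and (ii) of \cite[Theorem 4.1]{Dimou}. The subcase of \eqref{eq:exc} settled there is an instance of (c) with $\kappa=0$. Strong duality in the sense of \cite{Dimou} means zero gap together with $\mathcal S(D)\ne\emptyset$. In the exceptional case it is characterized by \eqref{eq:mixed} and (b).
\end{remark}

The proof needs three lemmas. The first two use the following penalty principle. If $\Theta$ is compact and nonempty, $f$ is continuous and $r\ge0$ is finite and lower semicontinuous, then
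\begin{equation}\label{eq:pen}
\min_\Theta\,(f+Mr)\ \uparrow\ \inf\{f(\theta):r(\theta)=0\}\qquad\text{as }M\to\infty,
\end{equation}
and the infimum is attained when finite. Indeed, the limit $\lambda$ is at most the infimum. If $\lambda<\infty$, the sets $\{f+Mr\le\lambda\}$ are nonempty, compact and nested, and a common point has $r=0$ and $f\le\lambda$.

Let $L(x,y)=\ip{c}{x}+\ip{y}{b}-\ip{y}{Ax}$ be the Lagrangian. It satisfies
\begin{equation}\label{eq:scale}
u_{\eps,\delta}(\eps x,\delta y)=-\eps\delta\,L(x,y).
\end{equation}
By the minimax theorem we may define
\[
\ell(R,M)=\min_{x\in C_R}\max_{y\in K_M}L(x,y)=\max_{y\in K_M}\min_{x\in C_R}L(x,y).
\]
Put also
\[
p(R)=\inf\{\ip{c}{x}:x\in\mathcal F(P)\cap C_R\},\qquad d(M)=\sup\{\ip{y}{b}:y\in\mathcal F(D)\cap K_M\}.
\]
Clearly $p(R)\downarrow\val(P)$ as $R\to\infty$, and $d(M)\uparrow\val(D)$ as $M\to\infty$.

\begin{lemma}\label{lem:trunc}
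For arbitrary data, $\ell(R,M)\uparrow p(R)$ as $M\to\infty$, and $\ell(R,M)\downarrow d(M)$ as $R\to\infty$. In particular $d(M)\le\ell(R,M)\le p(R)$. Each of $p(R)$ and $d(M)$ is attained when finite.
\end{lemma}

\begin{proof}
The function $r(x)=\max_{y\in K_1}\ip{y}{b-Ax}$ is nonnegative and lower semicontinuous. It vanishes exactly when $Ax-b\in K^*$. Since
\begin{equation}\label{eq:r}
\max_{y\in K_M}L(x,y)=\ip{c}{x}+Mr(x),
\end{equation}
the claims about $p$ follow from \eqref{eq:pen}. Those about $d$ follow by symmetry from the second expression for $\ell$.
\end{proof}

\begin{lemma}\label{lem:first}
For arbitrary data, $\partial_\eps v(0,0)=-\max_{y\in\BII}\ip{y}{b}$ and $\partial_\delta v(0,0)=-\min_{x\in\BI}\ip{c}{x}$.
\end{lemma}

\begin{proof}
On $T$, the function $g(y)=\max_{x\in S}\ip{y}{Ax}-v(0,0)$ is nonnegative and lower semicontinuous, with zero set $\BII$. We have
\[
\frac{v(\eps,0)-v(0,0)}{\eps}=\min_{y\in T}\bigl(-\ip{y}{b}+\eps^{-1}g(y)\bigr).
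\]
Now apply \eqref{eq:pen}. The second formula is symmetric.
\end{proof}

The next lemma is the key step. The optimal strategies in \eqref{eq:exc} let each player pass from a truncated cone to its base at no loss.

\begin{lemma}\label{lem:fill}
Suppose that \eqref{eq:exc} holds, and let $\eps,\delta>0$. If $(x,y)$ is a Nash equilibrium of $G(\eps,\delta)$, then $(x/\eps,y/\delta)$ is a saddle point of $L$ on $C_{1/\eps}\times K_{1/\delta}$. Hence
\begin{equation}\label{eq:key}
v(\eps,\delta)=-\eps\delta\,\ell(1/\eps,1/\delta).
\end{equation}
\end{lemma}

\begin{proof}
Take $x_0\in\BI\cap c^\perp$ and $y_0\in\BII\cap b^\perp$. Since $v(0,0)=0$, we have $Ax_0\in K^*$ and $-A^*y_0\in C^*$. Thus, for $x'\in C$, $y'\in K$ and $s\ge0$,
\[
L(x'+sx_0,y')\le L(x',y')\le L(x',y'+sy_0).
\]
Put $R=1/\eps$, $M=1/\delta$ and $(\hat x,\hat y)=(Rx,My)$. By \eqref{eq:scale}, this is a saddle point of $L$ on $RS\times MT$. If $x'\in C_R$ and $s=R-\ip{\alpha}{x'}$, then $x'+sx_0\in RS$, so
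\[
L(x',\hat y)\ge L(x'+sx_0,\hat y)\ge L(\hat x,\hat y).
\]
In the same way, $L(\hat x,y')\le L(\hat x,\hat y)$ for all $y'\in K_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose for the moment that $v(0,0)=0$. For $y\in\BII$ and $x\in\mathcal F(P)$ we have $\ip{y}{b}\le\ip{y}{Ax}\le0$. By Lemma \ref{lem:first}, $\partial_\eps v(0,0)\ge0$, with equality exactly when $\BII\cap b^\perp\ne\emptyset$. Together with the symmetric statement, this shows that (iii) is equivalent to \eqref{eq:exc}.

\textit{Cases (i) and (ii).} By symmetry, assume that $v(0,0)>0$, or that $v(0,0)=0<\partial_\eps v(0,0)$. Then $v(\eps,0)>0$ for some $\eps>0$. Dividing an optimal strategy of player $I$ in $G(\eps,0)$ by $\eps$ gives $\bar x\in C$ and $\eta>0$ with $A\bar x-b-\eta\beta\in K^*$. So $(P)$ is strictly feasible, and
\[
L(\bar x,y)\le\ip{c}{\bar x}-\eta\ip{y}{\beta}\qquad\text{for all }y\in K.
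\]
Fix $\bar y\in\mathcal F(D)$. The set of $y\in K$ with $L(\bar x,y)\ge\ip{\bar y}{b}$ is then contained in some $K_{M_0}$. This set contains $\bar y$ and $\mathcal S(D)$.

Let $R>\ip{\alpha}{\bar x}$ and $M\ge M_0$, and let $(x,y)$ be a saddle point of $L$ on $C_R\times K_M$. Then $L(\bar x,y)\ge\ell(R,M)\ge d(M)\ge\ip{\bar y}{b}$. Hence $y\in K_{M_0}$, and so $\ell(R,M)=\ell(R,M_0)$. Letting $M\to\infty$ and then $R\to\infty$ gives $\val(P)=d(M_0)\le\val(D)$. Thus the gap is zero and the dual value is attained. The set $\mathcal S(D)$ is a closed convex subset of $K_{M_0}$.

\textit{Case (iii).} Take $y_0\in\BII\cap b^\perp$. Every $x\in C$ satisfies $\ip{y_0}{Ax-b}\le0$, so $(P)$ is not strictly feasible. By symmetry, neither is $(D)$.

For small $\eps>0$ the number $p(1/\eps)$ is finite. Let $\delta\downarrow0$ in \eqref{eq:key}. Lemma \ref{lem:trunc} and the continuity of $v$ give
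\begin{equation}\label{eq:inner}
v(\eps,0)=0,\qquad \partial_\delta v(\eps,0)=-\eps\,p(1/\eps).
\end{equation}
Since $\partial_\delta v(0,0)=0$ and $p(1/\eps)\to\val(P)$, the first formula in \eqref{eq:mixed} follows. The second is symmetric.

(a) By \eqref{eq:key}, the quotient $-v(\eps,\delta)/(\eps\delta)$ lies between $d(1/\delta)$ and $p(1/\eps)$. If the gap is zero, it therefore converges to the common value. Conversely, its two iterated limits are $\val(P)$ and $\val(D)$, and these coincide if the joint limit exists.

(b) Finite values of $p$ are attained. Hence $\mathcal S(P)\ne\emptyset$ if and only if $p$ is eventually constant. Now use \eqref{eq:inner} and symmetry.

(c) If $v=-\kappa\eps\delta$ near the origin, then (a) and (b) give zero gap and attainment. Conversely, suppose both programs attain the value $\kappa$, at points of $C_{R_0}$ and $K_{R_0}$. For $R,M\ge R_0$ we have $d(M)=p(R)=\kappa$, so $\ell(R,M)=\kappa$. By \eqref{eq:key} and continuity, $v=-\kappa\eps\delta$ near the origin.

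Finally, let $R,M>R_0$ and let $(\hat x,\hat y)$ be a saddle point of $L$ on $C_R\times K_M$. By \eqref{eq:r},
\[
\ip{c}{\hat x}+Mr(\hat x)=\kappa=\ell(R,R_0)\le\ip{c}{\hat x}+R_0\,r(\hat x).
\]
Thus $r(\hat x)=0$ and $\hat x\in\mathcal S(P)$. Symmetrically, $\hat y\in\mathcal S(D)$. Lemma \ref{lem:fill} completes the proof.
\end{proof}

If both players may also play $0$, the case distinction and the feasibility assumption disappear. Let $\hat v(\eps,\delta)$ be the value of $u_{\eps,\delta}$ on $C_1\times K_1$.

\begin{corollary}\label{cor:all}
For arbitrary data, the following hold in $[-\infty,+\infty]$:
\[
\val(P)=-\lim_{\eps\downarrow0}\lim_{\delta\downarrow0}\frac{\hat v(\eps,\delta)}{\eps\delta},\qquad
\val(D)=-\lim_{\delta\downarrow0}\lim_{\eps\downarrow0}\frac{\hat v(\eps,\delta)}{\eps\delta}.
\]
Program $(P)$ is feasible if and only if $\hat v(\eps,0)=0$ for some $\eps>0$. It is strongly infeasible if and only if $\partial_\eps\hat v(0,0)<0$. Symmetric statements hold for $(D)$.
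\end{corollary}

\begin{proof}
By \eqref{eq:scale}, $\hat v(\eps,\delta)=-\eps\delta\,\ell(1/\eps,1/\delta)$, so Lemma \ref{lem:trunc} gives the limits. The feasibility criterion follows from $\hat v(\eps,0)=-\eps\min_{C_{1/\eps}}r$. Finally, apply Lemma \ref{lem:first} to the cones $C\times\R_+$ and $K\times\R_+$, with the data extended by zero. This gives
\[
\partial_\eps\hat v(0,0)=-\max\{\ip{y}{b}:y\in K_1,\ -A^*y\in C^*\}.\qedhere
\]
\end{proof}

\begin{example}
Consider the first pair in \cite[Example 4.1]{Dimou}, which satisfies \eqref{eq:exc}. Here $C=\Sy^3_+$, $K=\R^2_+$, $\alpha=I$, $\beta=(1,1)$, and
\[
Ax=(x_{33}-2x_{12},\,-x_{22}),\qquad b=(1,0),\qquad \ip{c}{x}=x_{22}+x_{33}.
\]
Write $a=-2x_{12}$, so that $r(x)=\max\{0,\,1-a-x_{33},\,x_{22}\}$. Let $R\ge3$ and $M\ge1$. On $C_R$ we have $x_{22}\ge a^2/(4R)$, so \eqref{eq:r} is at least $\max\{0,1-a\}+(M-1)a^2/(4R)$.

Conversely, for $a\in[0,1]$ take $x_{11}=R-2$, $x_{22}=a^2/(4R-8)$, $x_{33}=1-a$ and $x_{13}=x_{23}=0$. Then \eqref{eq:r} equals $1-a+(M+1)a^2/(4R-8)$. Minimizing both bounds over $a$ and using \eqref{eq:key}, we obtain, for $\eps,\delta>0$,
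\[
\lim_{s\downarrow0}\frac{v(s\eps,s\delta)}{s^2}=
\begin{cases}\delta^2-\eps\delta,&2\delta\le\eps,\\ -\eps^2/4,&2\delta\ge\eps.\end{cases}
\]
This is not a multiple of $\eps\delta$, so the gap is positive by (a). Indeed, $\val(P)=1$ and $\val(D)=0$.
\end{example}

\section{One game suffices for semialgebraic cones}\label{sec:4}

In this section $X$ and $Y$ are Euclidean spaces. A \textit{rational instance} consists of rational $A,b,c,\alpha,\beta$ and prenex formulas with integer coefficients that define $C$ and $K$. Exponents are written in unary, and the number of quantifier blocks is bounded by a fixed constant. This covers, for example, the semidefinite, copositive and completely positive cones. We denote the length of the instance by $\sigma$.

\begin{theorem}\label{th:semialg}
Let $C$ and $K$ be semialgebraic. For each $k\ge1$ there is an explicit bilinear game $\Gamma_k$ on bases of the cones
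\[
C\times K\times\R_+\times(\Sy^2_+)^{3k}\qquad\text{and}\qquad K\times C\times\R_+^{O(k)},
\]
with payoff affine in $(A,b,c)$, that has the following property. For all real data there is a $k_0$ such that, for every $k\ge k_0$,
\[
\Gamma_k\text{ has value }0\iff\text{the pair is feasible and }\val(P)=\val(D).
\]
For rational instances, $k_0$ can be taken to be a fixed polynomial in $\sigma$, and $\Gamma_{k_0}$ is constructed in polynomial time.
\end{theorem}

We first show how a small game can search a very large region. Put $\eta_i=2^{-2^i}$, so that $\eta_0=1/2$ and $\eta_i=\eta_{i-1}^2$.

Let $\Omega,\Lambda$ be closed convex cones in Euclidean spaces whose duals have nonempty interior, and let $a\in\inte\Omega^*$. Let $B$ be a linear map and $t$ a linear form, and consider the system
\begin{equation}\label{eq:sys}
\omega\in\Omega,\qquad B\omega\in\Lambda^*.
\end{equation}
Introduce matrices $H_i=\left(\begin{smallmatrix}f_i&g_i\\ g_i&h_i\end{smallmatrix}\right)\succeq0$ for $1\le i\le k$. Let $\Phi(\omega,H)\in\R^J$ list the following linear forms, for all indices for which they are defined:
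\[
\pm(2g_1-h_1),\quad\pm(g_{i+1}-f_i),\quad\pm(h_i-h_1),\quad h_1-f_i,\quad h_1-\ip{a}{\omega},\quad t(\omega)-f_k.
\]
In the \textit{search game of depth $k$}, player $I$ chooses $(\omega,H)\in\Omega\times(\Sy^2_+)^k$ with $\ip{a}{\omega}+\sum_i\tr H_i=1$. Player $II$ chooses $(\zeta,\xi)$ in a base of $\Lambda\times\R^J_+$. The payoff is $\ip{\zeta}{B\omega}+\xi^\top\Phi(\omega,H)$.

\begin{lemma}\label{lem:search}
The search game of depth $k$ has value at most $0$. Its value is $0$ if and only if \eqref{eq:sys} has a solution with $t(\omega)=1$ and $\ip{a}{\omega}\le2^{2^k}$. In that case, the component $\omega$ of every optimal strategy of player $I$ solves \eqref{eq:sys} and has $t(\omega)>0$.
\end{lemma}

\begin{proof}
The value is at most $0$ because $\Phi$ contains a form and its negative. A strategy guarantees $0$ exactly when $B\omega\in\Lambda^*$ and $\Phi\ge0$.

Consider such a strategy, and let $h$ be the common value of the $h_i$. If $h=0$, then $\ip{a}{\omega}$ and all $f_i$ vanish, contradicting the normalization. So $h>0$. From $H_i\succeq0$ we get $f_1\ge h/4$ and $f_{i+1}\ge f_i^2/h$. Hence $t(\omega)\ge f_k\ge\eta_kh>0$. As $\ip{a}{\omega}\le h$, the solution $\omega/t(\omega)$ satisfies the stated bound.

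Conversely, let $\omega$ be a solution as in the statement. Take $\eta_k\omega$ together with $h_i=1$, $g_i=\eta_{i-1}$ and $f_i=\eta_i$. After normalization, this strategy guarantees $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:semialg}]
Let $\Omega=C\times K\times\R_+\times(\Sy^2_+)^k$. Write its elements as $\omega=(x,y,t,W_1,\dots,W_k)$, where $W_i=\left(\begin{smallmatrix}\lambda_i&\nu_i\\ \nu_i&\mu_i\end{smallmatrix}\right)$. Put $\ip{a}{\omega}=\ip{\alpha}{x}+\ip{y}{\beta}+t+\sum_i\tr W_i$. Let $\Gamma_k$ be the search game of depth $2k$ for the system
\begin{equation}\label{eq:gapsys}
\begin{gathered}
Ax-tb\in K^*,\qquad tc-A^*y\in C^*,\qquad \ip{c}{x}-\ip{y}{b}\le\nu_1-\textstyle\sum_{i}\mu_i,\\
\lambda_k=t,\qquad 2\nu_i=\lambda_{i-1}\quad(2\le i\le k),
\end{gathered}
\end{equation}
with each equation written as two inequalities.

Let $t=1$. Evaluating the quadratic form of $W_i$ at $(\eta_{i-1},-1)$ gives $2\nu_i\eta_{i-1}\le\lambda_i\eta_i+\mu_i$. Summing over $i$ and using the second line of \eqref{eq:gapsys} yields $\nu_1-\sum_i\mu_i\le\eta_k$. Equality holds for
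\[
W_i=\lambda_i\begin{pmatrix}1&\eta_{i-1}\\ \eta_{i-1}&\eta_i\end{pmatrix},\qquad\lambda_k=1,\qquad\lambda_{i-1}=2\eta_{i-1}\lambda_i,
\]
and these matrices have trace at most $2$. So $(x,y)$ extends to a solution with $t=1$ if and only if $x$ and $y$ are feasible and $\ip{c}{x}-\ip{y}{b}\le\eta_k$.

If the pair is infeasible, Lemma \ref{lem:search} shows that every $\Gamma_k$ has negative value. If the pair is feasible with gap $\gamma>0$, the value is negative as soon as $\eta_k<\gamma$.

Suppose that the pair is feasible with zero gap. For $\eta\in(0,1)$ define
\[
\rho(\eta)=\min\bigl\{\ip{\alpha}{x}+\ip{y}{\beta}:x\in\mathcal F(P),\ y\in\mathcal F(D),\ \ip{c}{x}-\ip{y}{b}\le\eta\bigr\}.
\]
The minimum exists by compactness. By Lemma \ref{lem:search}, $\Gamma_k$ has value $0$ whenever
\begin{equation}\label{eq:enough}
\rho(\eta_k)+1+2k\le2^{2^{2k}}.
\end{equation}
The function $\rho$ is semialgebraic. Proposition \ref{prop:bounds}(a) gives $\rho(\eta_k)\le2^{N2^k}$ for some $N$ and all large $k$, so \eqref{eq:enough} holds for all large $k$.

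For a rational instance, $\mathcal F(P)\times\mathcal F(D)$ is defined by a formula of size polynomial in $\sigma$ with boundedly many quantifier blocks. A positive gap $\gamma$ is a boundary point of the set of values of $\ip{c}{x}-\ip{y}{b}$. By Proposition \ref{prop:bounds}(b), $\gamma\ge2^{-2^{\pi(\sigma)}}$ for a fixed polynomial $\pi$.

When the gap is zero, apply the same bound to the set of values in the definition of $\rho(\eta_k)$. Its coefficients have bit size at most $2^k+\sigma^{O(1)}$. After enlarging $\pi$, we get $\rho(\eta_k)\le2^{2^{k+\pi(\sigma)}}$ for all $k$. Thus $k_0=\pi(\sigma)+2$ works in both cases.
\end{proof}

\subsection{The exact equivalence in the semidefinite setting}

Let now $C=\Sy^m_+$ and $K=\R^n_+$. A \textit{semidefinite game} is a bilinear game in which player $I$ plays on a spectraplex and player $II$ on a simplex. It becomes a game on two spectraplexes, as in \cite{EITT,ITT}, by letting the payoff depend only on the diagonal of player $II$'s matrix.

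\begin{theorem}\label{th:sdp}
For each $k\ge1$ there is a semidefinite game $\Gamma'_k$ whose payoff coefficients are affine functions of $(A,b,c)$. These functions can be written down in time polynomial in $m,n,k$. For all real data, $\Gamma'_k$ has value $0$ for all $k$ beyond some $k_0$. For rational data, $k_0$ can be taken to be a fixed polynomial in the input length.

Whenever the value is $0$, every optimal strategy of player $I$ yields the following for each of $(P)$ and $(D)$, by sign tests and quotients of fixed linear forms:
\begin{enumerate}[(i)]
\item whether the program is feasible, strongly infeasible or weakly infeasible;
\item a feasible solution in the first case, strictly feasible if possible, and a Farkas certificate in the second;
\item its optimal value in $[-\infty,+\infty]$;
\item whether this value is attained and, if so, an optimal solution whose matrix $x$, respectively $c-A^*y$, has maximal rank among optimal solutions.
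\end{enumerate}
\end{theorem}

Here a \textit{system} is a finite list of homogeneous linear equations and linear matrix inequalities. It \textit{describes} the projection of its solution set onto designated unknowns. We call it \textit{admissible} if its coefficients are rational affine functions of the data that can be written down in time polynomial in $m,n$.

Every system has a \textit{standard form}. Write each unknown as a difference of two diagonal entries of a matrix $Z\succeq0$, and equate the matrix in each inequality with a separate diagonal block of $Z$. The solution set is then the image, under a fixed linear map, of a cone
\[
Q=\mathcal L\cap\Sy^N_+,\qquad\mathcal L=\{Z:B_j\bullet Z=0\text{ for all }j\}.
\]
This conversion preserves admissibility.

For a subspace $E\subseteq\R^N$, let $\Sy(E)$ be the symmetric matrices with range in $E$. For $U\succeq0$ put $\tan(U)=\Sy(\ker U)^\perp$. Then
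\begin{equation}\label{eq:tan}
\tan(U)=\Bigl\{H+H^\top:\begin{pmatrix}U&H\\ H^\top&\mu I\end{pmatrix}\succeq0\text{ for some }\mu\Bigr\}.
\end{equation}
Indeed, by the Schur complement such a $\mu$ exists exactly when the range of $H$ lies in that of $U$. In that case $H+H^\top\perp\Sy(\ker U)$. Conversely, let $\Pi$ be the orthogonal projection onto the range of $U$. For $V\in\tan(U)$ we have $(I-\Pi)V(I-\Pi)=0$, so $H=\Pi V-\frac12\Pi V\Pi$ satisfies $H+H^\top=V$.

A \textit{chain} for $\mathcal L$ consists of $U_0=0$ and matrices satisfying
\[
U_i\succeq0,\qquad V_i\in\tan(U_{i-1}),\qquad U_i+V_i\in\mathcal L^\perp\qquad(1\le i\le N).
\]
The space $\mathcal L^\perp$ is spanned by the $B_j$. By \eqref{eq:tan}, the chains are therefore described by a system, which is admissible if the system for $Q$ is.

The next lemma is known \cite{Pataki,Ramana}. We include a proof from the minimax theorem.

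\begin{lemma}\label{lem:ramana}\leavevmode
\begin{enumerate}[(a)]
\item Every chain satisfies $U_NZ=0$ for all $Z\in Q$.
\item There are a chain and a matrix $Z_0\in Q$ with $Z_0+U_N\succ0$.
\item $Q^*$ is the union, over all chains, of the sets $\Sy^N_++\mathcal L^\perp+\tan(U_N)$.
\end{enumerate}
Consequently, if an admissible system describes a cone, then an admissible system describes its dual cone.
\end{lemma}

\begin{proof}
We use the following alternative. If $E\ne\{0\}$ and a subspace $\mathcal M\subseteq\Sy(E)$ has no element that is positive definite on $E$, then some nonzero $Y\succeq0$ in $\Sy(E)$ is orthogonal to $\mathcal M$. To see this, let $\Pi_{\mathcal M}$ be the orthogonal projection onto $\mathcal M$. On the spectraplex of $\Sy(E)$, the game with payoff $Y\bullet\Pi_{\mathcal M}(Z)$ has value at most $0$. An optimal strategy $Y$ of the minimizer satisfies $Y\bullet\Pi_{\mathcal M}(Y)\le0$, so $\Pi_{\mathcal M}(Y)=0$.

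(a) If $U_{i-1}Z=0$, then $V_i\bullet Z=0$. Hence $U_i\bullet Z=0$, and so $U_iZ=0$. The claim follows by induction.

(b) Given $U_{i-1}$, let $E=\ker U_{i-1}$. If $Q$ contains a matrix with range $E$, put $U_i=U_{i-1}$ and $V_i=-U_{i-1}$.

Otherwise, apply the alternative to $\mathcal L\cap\Sy(E)$. It gives a nonzero $Y\succeq0$ in $\Sy(E)$ that lies in $\mathcal L^\perp+\tan(U_{i-1})$. Choose $V\in\tan(U_{i-1})$ with $Y+V\in\mathcal L^\perp$, and put $U_i=U_{i-1}+Y$ and $V_i=V-U_{i-1}$. The rank of $U_i$ exceeds that of $U_{i-1}$.

If the first case ever occurs, it persists. If it never occurs, then $U_N\succ0$. Either way, $Q$ contains a matrix $Z_0$ with range $\ker U_N$.

(c) By (a), each of these sets lies in $Q^*$. Conversely, take the chain constructed in (b), and put $E=\ker U_N$ and $\mathcal M=\mathcal L\cap\Sy(E)$. Then $Q=\mathcal M\cap\Sy^N_+$ and $\mathcal M^\perp=\mathcal L^\perp+\tan(U_N)$. Let $G\in Q^*$, and assume $G\notin\mathcal M^\perp$, since otherwise we are done.

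Elements of $\mathcal M$ that are positive definite on $E$ are interior points of $Q$ in $\mathcal M$, so $G$ is positive on them. The alternative therefore applies to $\mathcal M\cap G^\perp$. It gives a nonzero $Y\succeq0$ in $\Sy(E)$ with $Y\in\lambda G+\mathcal M^\perp$ for some $\lambda$. Pairing with $Z_0$ shows $\lambda>0$. Thus $G\in\Sy^N_++\mathcal M^\perp$.

Finally, for a linear map $\psi$, we have $w\in(\psi Q)^*$ if and only if $\psi^*w\in Q^*$. By (c) and \eqref{eq:tan}, this condition is described by a system of polynomial size whose coefficients are affine in the $B_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sdp}]
\textit{Step 1: one system for each question.} Define the cones
\[
F=\{(t,x):t\ge0,\ x\succeq0,\ Ax\ge tb\},\qquad
\Theta=\{(t,z):z\ge\ip{c}{x}\text{ for some }(t,x)\in F\}.
\]
If $(P)$ is feasible, then for $z\in\R$,
\begin{equation}\label{eq:lower}
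(-z,1)\in\Theta^*\iff z\le\val(P).
\end{equation}
Indeed, the left side says that $\ip{c}{x}\ge zt$ on $F$. Restricted to $t>0$, this is the right side. If $t=0$, then $x$ is a recession direction of $\mathcal F(P)$, and the right side forces $\ip{c}{x}\ge0$.

Consider four systems, each with its own unknowns and its own $t\ge0$:
\begin{align*}
&(\Sigma1)\quad(t,x)\in F; &&(\Sigma2)\quad y\ge0,\ \ -A^*y\succeq0,\ \ \ip{y}{b}=t;\\
&(\Sigma3)\quad(t,z)\in\Theta^{**},\ \ (-z,t)\in\Theta^*; &&(\Sigma4)\quad(t,x)\in F,\ \ (-\ip{c}{x},t)\in\Theta^*.
\end{align*}
They are admissible by at most two applications of Lemma \ref{lem:ramana}. Here the argument $-\ip{c}{x}$ is introduced through a new unknown and an equation.

At $t=1$, system $(\Sigma1)$ describes the feasible solutions and $(\Sigma2)$ the normalized Farkas certificates. By \eqref{eq:lower}, $(\Sigma4)$ describes the optimal solutions.

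We claim that $(1,z)$ solves $(\Sigma3)$ exactly when $\val(P)$ is finite and equal to $z$. Note that $\Theta^{**}$ is the closure of $\Theta$, so a solution forces $(P)$ to be feasible. Then \eqref{eq:lower} gives $z\le\val(P)$, so $\val(P)$ is finite and $(-\val(P),1)\in\Theta^*$. Pairing this vector with $(1,z)$ gives $z\ge\val(P)$. Conversely, if $\val(P)$ is finite, then $(1,\val(P))$ lies in the closure of $\Theta$, and it solves $(\Sigma3)$ by \eqref{eq:lower}.

Form the four symmetric systems for $(D)$. Let $\Sigma$ be the union of all eight, and let $Q=\mathcal L\cap\Sy^N_+$ be its standard form.

\textit{Step 2: one solution for all questions.} Consider the admissible system
\[
(\Sigma')\qquad Z\in Q,\qquad(U_i,V_i)_{i\le N}\text{ is a chain for }\mathcal L,\qquad Z+U_N\succeq sI.
\]
By Lemma \ref{lem:ramana}(b) and scaling, it has a solution with $s=1$ for all data.

Take any solution with $s>0$. By Lemma \ref{lem:ramana}(a), the range of $Z$ equals $\ker U_N$ and contains the range of every $Z'\in Q$. Hence $Z-\theta Z'\in Q$ for small $\theta>0$. Let $w$ be the solution of $\Sigma$ that corresponds to $Z$. It follows that, for every solution $w'$ of $\Sigma$, the vector $w-\theta w'$ solves $\Sigma$ for some $\theta>0$.

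Therefore $w$ has $t>0$ in exactly those of the eight systems that admit a solution with $t>0$. Also, every matrix or scalar that $\Sigma$ constrains to be positive semidefinite has maximal rank at $w$. Dividing the unknowns of each system by its $t$, when that is positive, gives (i)--(iv). For (iii), note that $\val(P)=+\infty$ if $t=0$ in $(\Sigma1)$, and $\val(P)=-\infty$ if $t>0$ in $(\Sigma1)$ but $t=0$ in $(\Sigma3)$. The same reading applies to $-\val(D)$.

\textit{Step 3: the game.} Put $\Sigma'$ in standard form, with a matrix of order $N'$, and write each equation as two inequalities. This is a system \eqref{eq:sys} with $\Omega=\Sy^{N'}_+$, $a=I$ and $\Lambda$ an orthant. Let $\Gamma'_k$ be its search game of depth $k$, with $s$ as the distinguished linear form.

Taking diagonal blocks maps the spectraplex of order $N'+2k$ onto the strategy set of player $I$. We may therefore regard $\Gamma'_k$ as a semidefinite game. By Lemma \ref{lem:search}, its value is $0$ for all large $k$. Whenever the value is $0$, every optimal strategy of player $I$ gives a solution of $\Sigma'$ with $s>0$, and Step 2 applies.

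For rational data of length $\sigma$, clearing denominators gives integer coefficients of bit size $\sigma^{O(1)}$. By Proposition \ref{prop:bounds}(c), some solution with $s=1$ has a trace whose logarithm is at most $\sigma^{O(1)}(N')^{O(N'^2)}$. Since $N'$ is polynomial in $m,n$, this trace is at most $2^{2^{k_0}}$ for a fixed polynomial $k_0$ in $\sigma$.
\end{proof}

\section{One game does not suffice for general cones}\label{sec:5}

We now show that the hypothesis of Theorem \ref{th:semialg} cannot be dropped. Let $\mathbb T$ be the unit circle in $\R^2$. Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. The complements of such sets are the $G_{\delta\sigma}$ sets.

\begin{theorem}\label{th:borel}
Let $E\subseteq\mathbb T$ be an $F_{\sigma\delta}$ set, and let $K=\R^6_+$. There are a closed convex cone $C\subseteq\R^5$ with $\inte C^*\ne\emptyset$, fixed $A$ and $c$, and an affine map $u\mapsto b(u)$ with the following properties. For every $u\in\mathbb T$, the pair with data $(A,b(u),c)$ is feasible and its dual value is attained. Its gap is zero if and only if $u\in E$.
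\end{theorem}

\begin{proof}
Write $E=\bigcap_{n\ge0}E_n$, where $\mathbb T=E_0\supseteq E_1\supseteq\cdots$ and $E_n=\bigcup_{j\ge1}F_{n,j}$ with each $F_{n,j}$ closed. Use coordinates $x=(t,w,z,s)$ with $w\in\R^2$. Let $C$ consist of the finite nonnegative combinations of $e=(0,0,0,1)$ and the vectors
\[
(1,\,u,\,2^{-n},\,n+j)\quad(u\in F_{n,j}),\qquad\bigl(1,\,(1-\tfrac1j)u,\,0,\,j\bigr)\quad(u\in\mathbb T),
\]
for $n\ge0$ and $j\ge1$.

Divide each generator by $t+s$. The generators other than $e$ with $s$ below a given bound form a finite union of compact sets. As $s\to\infty$, the normalized generators tend uniformly to $e$. So the normalized generators form a compact set. Its convex hull is a compact base of $C$. Hence $C$ is closed, and the functional $t+s$ lies in $\inte C^*$.

Put $Ax=(t,w,-t,-w)$, $b(u)=(1,u,-1,-u)$ and $\ip{c}{x}=z$. The primal program $(P_u)$ minimizes $z$ over $x\in C$ with $t=1$ and $w=u$. A feasible point is a nonnegative multiple of $e$ plus a convex combination of the other generators.

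Let $u\in\mathbb T$. Since $u$ is an extreme point of the unit disc, every generator with positive weight in this convex combination has $w=u$. Therefore
\[
\val(P_u)=\inf\{2^{-n}:u\in E_n\}.
\]
This value is finite, and it is zero exactly when $u\in E$.

Since $z\ge0$ on $C$, the point $y=0$ is dual feasible. The dual feasible set does not depend on $u$, and the second family of generators shows that $\val(P_{(1-1/j)u})=0$. By weak duality, every dual feasible $y$ satisfies $\ip{y}{b((1-1/j)u)}\le0$. Letting $j\to\infty$ gives $\ip{y}{b(u)}\le0$. So the dual value is $0$, and it is attained.
\end{proof}

A \textit{continuous family of games} consists of compact metric strategy spaces $S',T'$ and a payoff that is continuous on $\mathbb T\times S'\times T'$. Let $\mathcal N(u)$ be the set of triples $(u,x,y)$ such that $(x,y)$ is a Nash equilibrium at $u$.

\begin{corollary}\label{cor:no}
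For a suitable cone in Theorem \ref{th:borel}, zero duality gap is not equivalent to any condition of either of the following forms.
\begin{enumerate}[(i)]
\item A finite Boolean combination of statements $\mathcal N_k(u)\cap\mathcal D_k\ne\emptyset$, for continuous families of games and $F_\sigma$ sets $\mathcal D_k$.
\item The statement that $\mathcal N_k(u)\subseteq\mathcal D_k$ for all large $k$, for a sequence of continuous families of games and $G_\delta$ sets $\mathcal D_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $E$ to be $F_{\sigma\delta}$ but not $G_{\delta\sigma}$. Such sets exist in every uncountable Polish space \cite[Theorem 22.4]{Kechris}.

For a continuous family, $\bigcup_u\mathcal N(u)$ is compact. Its intersection with an $F_\sigma$ set is a countable union of compact sets, and so is the projection of that intersection to $\mathbb T$. Each statement in (i) therefore defines an $F_\sigma$ set. Finite Boolean combinations of $F_\sigma$ sets are $G_{\delta\sigma}$.

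By taking complements, each set $\{u:\mathcal N_k(u)\subseteq\mathcal D_k\}$ in (ii) is $G_\delta$. So (ii) also defines a $G_{\delta\sigma}$ set. Neither condition can define $E$.
\end{proof}

\begin{remark}
All the hypotheses in \cite[Theorem 4.1]{Dimou} have form (i), so no further finite case analysis of that kind can resolve \eqref{eq:exc}. The criterion of Theorem \ref{th:semialg} has form (ii), with $\mathcal D_k$ the set where the payoff vanishes. It therefore fails for some closed convex cone, whatever continuous families are used in place of the games $\Gamma_k$.
\end{remark}

\section{Future directions}\label{sec:6}

We have not optimized the size of the game in Theorem \ref{th:sdp}. \textit{How small can a semidefinite game be if its optimal strategies are to solve an arbitrary pair of SDPs?}

For other semialgebraic cones, Theorem \ref{th:semialg} decides whether the gap vanishes but does not return the optimal values. \textit{Can the exact values of an arbitrary pair of copositive programs be read from one game of polynomial size on copositive and completely positive cones?}

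Finally, if the unperturbed game has nonzero value, then no feasible choice of $b$ and $c$ produces a gap. It would be useful to characterize, in terms of $\BI$ and $\BII$, the operators $A$ of value zero that share this property.

\begin{thebibliography}{99}\small
\bibitem{Adler} I. Adler. The equivalence of linear programs and zero-sum games. \textit{Internat. J. Game Theory} 42 (2013), 165--177.
\bibitem{AvS} I. Adler and B. von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \textit{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \textit{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BLS} M. Bodirsky, G. Loho and M. Skomra. Reducing stochastic games to semidefinite program feasibility. arXiv:2411.09646, 2024.
\bibitem{BW} J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. \textit{J. Austral. Math. Soc. Ser. A} 30 (1981), 369--380.
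\bibitem{BR} B. Brooks and P. J. Reny. A canonical game, 75 years in the making, showing the equivalence of matrix games and linear programming. \textit{Econ. Theory Bull.} 11 (2023), 171--180.
\bibitem{Dantzig} G. B. Dantzig. A proof of the equivalence of the programming problem and the game problem. In \textit{Activity Analysis of Production and Allocation}, Wiley, 1951, 330--335.
\bibitem{Dimou} N. Dimou. On the equivalence of zero-sum games and conic programs. \textit{Math. Oper. Res.}, doi:10.1287/moor.2025.0926. Numbering follows arXiv:2302.03066.
\bibitem{Duffin} R. J. Duffin. Infinite programs. In \textit{Linear Inequalities and Related Systems}, Princeton Univ. Press, 1956, 157--170.
\bibitem{EITT} J. Elliott, C. Ickstadt, T. Theobald and E. Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495, 2026.
\bibitem{ITT} C. Ickstadt, T. Theobald and E. Tsigaridas. Semidefinite games. \textit{Internat. J. Game Theory} 53 (2024). arXiv:2202.12035.
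\bibitem{Kechris} A. S. Kechris. \textit{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{LMT} B. F. Louren\c{c}o, M. Muramatsu and T. Tsuchiya. Solving SDP completely with an interior point oracle. \textit{Optim. Methods Softw.} 36 (2021), 425--471.
\bibitem{Mills} H. D. Mills. Marginal values of matrix games and linear programs. In \textit{Linear Inequalities and Related Systems}, Princeton Univ. Press, 1956, 183--193.
\bibitem{Pataki} G. Pataki. Strong duality in conic linear programming: facial reduction and extended duals. In \textit{Computational and Analytical Mathematics}, Springer, 2013, 613--634.
\bibitem{PK} L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. \textit{J. Global Optim.} 10 (1997), 351--365.
\bibitem{Ramana} M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \textit{Math. Program.} 77 (1997), 129--162.
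\bibitem{Rock} R. T. Rockafellar. \textit{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{Sion} M. Sion. On general minimax theorems. \textit{Pacific J. Math.} 8 (1958), 171--176.
\bibitem{vS} B. von Stengel. Zero-sum games and linear programming duality. \textit{Math. Oper. Res.} 49 (2024), 1091--1108.
\bibitem{TV} S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \textit{Discrete Appl. Math.} 156 (2008), 2070--2078.
\bibitem{TLMO} T. Tsuchiya, B. F. Louren\c{c}o, M. Muramatsu and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696, 2019.
\end{thebibliography}

\end{document}
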